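# The Rate of Newton's Method with Line Search on Linear Inequalities

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Let $A$ be an $m\times n$ matrix of rank $n$ for which $Ax\ge0$ has a nontrivial solution. Stewart showed that Newton's method with exact line search drives $f(x)=\sum_i\exp(-a_i^{\mathrm T}x)$ to its infimum and thereby solves the inequality. We show that the ratio of successive errors in $f$ tends either to zero or to an absolute constant $\rho_0\approx0.2282$. After $k$ steps the error is at most $\rho_0^{k-k_0}$, where $k_0$ is polynomial in $m$, a condition number of $A$, and $\max\{1,\ln f(x^0)\}$. The base $\rho_0$ cannot be lowered. We also take up Stewart's question about replacing the exponentials. The infimum, if finite, is approached whenever the replacements have continuous, positive second derivatives that are monotone near $\pm\infty$. Without monotonicity the method can fail. If the vanishing terms also share a regular tail, the two limiting ratios persist, with a constant determined by the tail.

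## 1 Introduction

Let $A$ be an $m\times n$ matrix of rank $n$ with rows $a_i^{\mathrm T}$. This paper concerns a method for finding a *maximally positive* (MP) solution of

$$Ax\ge0, \tag{1.1}$$

that is, a solution for which the set $\mathcal P^*$ of indices with $a_i^{\mathrm T}x>0$ is largest. The method applies Newton's iteration with exact line searches to

$$f(x)=\sum_{i=1}^m\phi_i(a_i^{\mathrm T}x), \tag{1.2}$$

where $\phi_i(t)=e^{-t}$. When (1.1) has a nontrivial solution, $f$ has no minimum. Stewart [16, Theorem 6] proved that the errors $\Delta_k=f(x^k)-\inf f$ nonetheless tend to zero, so that an MP solution can be recovered from the iterates. He gave no rate, and he asked what happens when the exponential is replaced by another function.

For the exponential, the rate is governed by a single number. Let $\beta_0\approx0.4777$ be the positive root of $\beta^2=e^{-1-\beta}$, and let $\rho_0=\beta_0^2\approx0.2282$. Suppose that (1.1) has a nontrivial solution, and that any line search without a minimizer is replaced by a long step, as in §2. We will prove that from every starting point

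$$\lim_{k\to\infty}\Delta_{k+1}/\Delta_k\quad\text{exists and equals }0\text{ or }\rho_0. \tag{1.3}$$

If some nonzero row of $A$ vanishes on all solutions, the value $\rho_0$ occurs on a nonempty open set of starting points. Moreover, $0.677\ln(1/\epsilon)+k_0$ steps reduce the error to $\epsilon<1$. Here $k_0$ is polynomial in $m$, $\max\{1,\ln f(x^0)\}$, and the condition number $\chi$ of §2.

For general $\phi_i$, we will show that $\Delta_k\to0$ whenever $f$ is bounded below and each $\phi_i''$ is continuous, positive, and monotone near $\pm\infty$. The functions may differ from row to row and may decay arbitrarily slowly. Smoothness and strict convexity alone do not suffice. If in addition the vanishing terms have a common tail satisfying (4.1) below, then (1.3) holds with a constant that depends only on an index of the tail. The constant is again $\rho_0$ for logistic, Poisson, and binary probit regression without a maximum likelihood estimate.

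The use of exponentials to solve (1.1) goes back to Motzkin [10], and the statistical problem is treated by Rinaldo [12]. The rates for Newton's method in [9] require a bounded level set, and those for exact line search in [15] require strong convexity. Neither holds here. Rates without a minimizer are known for other algorithms, among them gradient descent [3, 8] and box-constrained Newton and interior point methods [4, 5]. The interior point bounds depend on the data much more mildly than our $k_0$ does, but their coefficient of $\ln(1/\epsilon)$ grows like $\sqrt m$. We know of no earlier sharp rate for Stewart's iteration.

Section 2 puts $f$ in a normal form. Convergence is treated in §3, the limiting rate in §4, and the bound for the exponential in §5. Section 6 lists what remains open.

## 2 Preliminaries

Throughout, the $\phi_i$ are twice continuously differentiable on the real line, $\phi_i''>0$, and $f$ is bounded below. Norms are Euclidean, $\mathcal R(A)$ is the column space of $A$, and an index set used as a subscript selects rows. Our first lemma takes the place of Stewart's partition of $A$.

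**Lemma 1** *After replacing $a_i$ by $-a_i$ and $\phi_i(t)$ by $\phi_i(-t)$ for some indices, we may write*

$$\Delta(x)\equiv f(x)-\inf f=\sum_i\psi_i(a_i^{\mathrm T}x), \tag{2.1}$$

*where each $\psi_i-\phi_i$ is affine. The indices split into a set $\mathcal P$, for which $\psi_i$ decreases from $+\infty$ to $0$, and a set $\mathcal Z$, for which $\psi_i$ attains the minimum $0$ at a point $t_i^*$. The vector $t^*$ lies in $\mathcal R(A_{\mathcal Z})$, and there is an $x^*$ with $A_{\mathcal P}x^*>0$ and $A_{\mathcal Z}x^*=0$.*

**Proof.** By Fenchel duality [14, §31], if a finite convex function $\Phi$ is bounded below on a subspace, then there is a vector $\nu$ orthogonal to the subspace such that the infimum of $\Phi$ on the subspace equals the unconstrained infimum of $\Phi(t)-\nu^{\mathrm T}t$. Apply this to $\Phi(t)=\sum\phi_i(t_i)$ and $\mathcal R(A)$, and put

$$\psi_i(t)=\phi_i(t)-\nu_it-\inf_s[\phi_i(s)-\nu_is].$$

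This gives (2.1). A strictly convex function either attains its infimum or is monotone, and in the second case a change of sign makes it decreasing.

It follows that $\Delta(x)\to0$ exactly when $A_{\mathcal Z}x\to t^*$ and every component of $A_{\mathcal P}x$ tends to $+\infty$. Since minimizing sequences exist, $t^*\in\mathcal R(A_{\mathcal Z})$. For $x$ far along such a sequence we may take $x^*=x-A_{\mathcal Z}^\dagger A_{\mathcal Z}x$, where $A_{\mathcal Z}^\dagger$ is the pseudo-inverse. ∎

Thus $f$ has a minimum exactly when $\mathcal P$ is empty.

Suppose that each $\phi_i$ decreases from $+\infty$ to $0$, as the exponential does. Then $Ax$ is bounded below on level sets, so no signs are changed and $x^*$ solves (1.1). Along any solution of (1.1) the function $f$ is nonincreasing, which forces $A_{\mathcal Z}$ to annihilate that solution. Hence $\mathcal P=\mathcal P^*$, and the last step of the proof turns any minimizing sequence into an MP solution.

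At a point $x$ we set

$$t=Ax,\qquad y_i=-\psi_i'(t_i),\qquad D_i=\psi_i''(t_i),\qquad r_i=y_i/D_i,$$

and $D=\mathrm{diag}(D_i)$. The Newton direction $d=-f''(x)^{-1}f'(x)$ satisfies

$$z\equiv Ad=\Pi r,\qquad \Pi=A(A^{\mathrm T}DA)^{-1}A^{\mathrm T}D.$$

With $\lambda^2=z^{\mathrm T}Dz$, the Newton equations give

$$w^{\mathrm T}Dz=w^{\mathrm T}y\quad\text{and}\quad(w^{\mathrm T}y)^2\le\lambda^2\,w^{\mathrm T}Dw\qquad\text{for all }w\in\mathcal R(A). \tag{2.2}$$

The function $g(\alpha)=f(x+\alpha d)$ has $-g'(0)=g''(0)=\lambda^2$. An index $k$ marks these quantities at $x^k$.

The iteration is $x^{k+1}=x^k+\alpha_kd^k$, where $\alpha_k$ minimizes $g_k$. If $g_k$ has no minimizer, it is decreasing, and we take $\alpha_k=k+2$. In either case $g_k$ decreases on $[0,\alpha_k]$ and

$$f(x^{k+1})\le g_k(\alpha)\qquad(0\le\alpha\le k+2). \tag{2.3}$$

We disregard the trivial case in which some iterate minimizes $f$.

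Stewart [16, Theorem 5] proved that $(A^{\mathrm T}DA)^{-1}A^{\mathrm T}D$ is bounded over all positive diagonal $D$. Hence

$$\chi=\sup_D\|\Pi\|$$

is finite, and clearly $\chi\ge1$. This condition number is also associated with Dikin and Todd; see the survey [7]. The following properties are standard.

**Lemma 2** *The elements of $\Pi$ satisfy*

$$|\Pi_{ji}|\le\chi\min\{1,D_i/D_j\}. \tag{2.4}$$

*For any index set $J$ and any $b\in\mathcal R(A_J)$, there is a $w\in\mathcal R(A)$ with $w_J=b$ and $\|w\|\le\chi\|b\|$.*

**Proof.** The bound (2.4) holds because $\|\Pi\|\le\chi$ and $D\Pi$ is symmetric. For the second statement, extend $b$ by zeros and apply $\Pi$ with weights $1$ on $J$ and $\epsilon$ elsewhere. The result has norm at most $\chi\|b\|$. Since it is a weighted least squares fit, its $J$ part tends to $b$ as $\epsilon\to0$. Take a limit point. ∎

For $J=\mathcal Z$ we denote the shortest such $w$ by $Lb$, which is zero if $\mathcal Z$ is empty. Finally, put

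$$u=t_{\mathcal Z}-t^*,\qquad\bar t=t-Lt_{\mathcal Z},\qquad Q=\sum_{i\in\mathcal Z}\psi_i(t_i),\qquad E=\sum_{i\in\mathcal P}\psi_i(t_i).$$

Then $\Delta=Q+E$, $\bar t\in\mathcal R(A)$, and $\bar t_{\mathcal Z}=0$.

## 3 Reaching the infimum

Stewart's proof rests on the boundedness of the Newton directions. For a slowly decaying function such as $\sqrt{1+t^2}-t$ they need not be bounded, and a different argument is required. Our hypothesis is that for some $\tau$

$$\psi_i''\text{ is nonincreasing on }[\tau,\infty)\text{ for every }i\in\mathcal P. \tag{3.1}$$

These $\psi_i''$ are positive and integrable at $+\infty$. Hence (3.1) holds whenever each $\phi_i''$ is monotone near $+\infty$ and near $-\infty$.

On the level set $\Delta\le\Delta_0$, each $t_i$ lies in the interval $I_i=\{t:\psi_i(t)\le\Delta_0\}$. This interval is compact for $i\in\mathcal Z$ and is a closed right half-line for $i\in\mathcal P$. Consequently, under (3.1), $u$, $y$, and $D$ are bounded on the level set, and there is a $K\ge1$ such that

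$$\psi_i''(s)\le K\psi_i''(t)\qquad\text{whenever }s,t\in I_i\text{ and }t\le s. \tag{3.2}$$

We need two lemmas. The first bounds the progress of a step in terms of its length.

**Lemma 3** *Under (3.1), $\Delta_k-\Delta_{k+1}\ge\lambda_k^2\min\{\alpha_k,1\}/(6K)$.*

**Proof.** Let $0\le\alpha\le\alpha_k/2\le\alpha'\le\alpha_k$, and consider the terms of

$$g_k''(\alpha)=\sum_iz_i^2\psi_i''(t_i+\alpha z_i).$$

By (3.2), a term with $z_i\ge0$ is at most $K$ times its value at $0$, and a term with $z_i<0$ is at most $K$ times its value at $\alpha'$. Hence $g_k''(\alpha)\le K[\lambda_k^2+g_k''(\alpha')]$.

Now average over $\alpha'\in[\alpha_k/2,\alpha_k]$ and use $\int_0^{\alpha_k}g_k''\le\lambda_k^2$. With $\mu=\min\{\alpha_k,1\}$ we get

$$g_k''(\alpha)\le K\lambda_k^2(1+2/\alpha_k)\le3K\lambda_k^2/\mu.$$

By Taylor's theorem, the step $\mu/(3K)\le\alpha_k/2$ already gives the stated decrease. ∎

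The second lemma says that summable step lengths cannot carry the iterates to infinity, however long the directions are. It uses a tangent inequality familiar from the monotone theory of Newton's method [11, §13.3].

**Lemma 4** *Under (3.1), if $\sum\alpha_k<\infty$, then the iterates are bounded.*

**Proof.** Otherwise, along a subsequence, $\|t^k\|\to\infty$ and $t^k/\|t^k\|\to v$. Here $v\in\mathcal R(A)$, $v\ge0$, and the support $S$ of $v$ is a nonempty subset of $\mathcal P$. The numbers $h_k=v^{\mathrm T}y^k$ are positive and tend to zero along the subsequence. We will show that they are bounded away from zero.

Let $\eta=\min_{i\in S}v_i|\psi_i'(\tau)|$. If $h_k$ and $h_{k+1}$ are both less than $\eta$, then $t_i^k$ and $t_i^{k+1}$ exceed $\tau$ for all $i\in S$. On $[\tau,\infty)$ the function $-\psi_i'$ is convex, so $y_i^{k+1}\ge y_i^k-\alpha_kD_i^kz_i^k$. By (2.2),

$$h_{k+1}\ge h_k-\alpha_kv^{\mathrm T}D^kz^k=(1-\alpha_k)h_k.$$

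For any $k$, (3.2) gives $y_i^{k+1}\ge y_i^k-K\alpha_kD_i^k|z_i^k|$. The vectors $Dz=\Pi^{\mathrm T}y$ are bounded and $\alpha_k\to0$, so $h_{k+1}\ge h_k-\eta/2$ for large $k$. Thus if $h_k$ or $h_{k+1}$ is at least $\eta$, then $h_{k+1}\ge\eta/2$.

In both cases, for large $k$,

$$\min\{h_{k+1},\eta/2\}\ge(1-\alpha_k)\min\{h_k,\eta/2\}.$$

Since $\sum\alpha_k<\infty$, it follows that $\liminf h_k>0$, a contradiction. ∎

Together the lemmas yield the extension of Stewart's theorem.

**Theorem 5** *Let $f$ be as in §2, and let (3.1) hold. Then $f(x^k)\to\inf f$ from every starting point.*

**Proof.** We first show that if $\lambda_k\to0$ along a subsequence, then $\Delta_k\to0$. (Properties of this kind are studied in [2].) Taking $w=Ax^*$ in (2.2), we find that $y_{\mathcal P}\to0$ along the subsequence. Hence $t_i\to\infty$ for $i\in\mathcal P$, and $E\to0$. Taking next the bounded vectors $w=Lu$, we find that $y_{\mathcal Z}^{\mathrm T}u\to0$. By convexity $Q\le-y_{\mathcal Z}^{\mathrm T}u$, so $Q\to0$. Since $\Delta_k$ is decreasing, $\Delta_k\to0$.

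If the theorem fails, then, the $\lambda_k$ are bounded away from zero. By Lemma 3, $\sum\alpha_k<\infty$. By Lemma 4 the $x^k$ are bounded, and hence so are the $d^k$. For large $k$ we have $\alpha_k<1$, so $\alpha_k$ is a true minimizer of $g_k$. Therefore

$$\lambda_k^2=\int_0^{\alpha_k}g_k''(\alpha)\,d\alpha=O(\alpha_k)\to0,$$

a contradiction. ∎

The hypothesis (3.1) cannot simply be dropped, even when one function serves for all rows.

**Theorem 6** *There is an infinitely differentiable $\phi$, with $\phi''>0$ and decreasing from $+\infty$ to $0$, for which the following holds. The function*

$$f(x)=\phi(x_1)+\phi(x_2)+\phi(x_1+x_2)+\phi(x_3)$$

*has infimum $0$, but the iterates from $x^0=(1,8,0)^{\mathrm T}$ satisfy $f(x^k)>e^{-1/2}$ for all $k$.*

**Proof.** We prescribe the iterates and then construct $\phi$. Let

$$\epsilon_k=4e^{-3k-4}-10e^{-3k-11}-6e^{-6k-15}.$$

These numbers are positive, and their sum is less than $0.08$. Starting with $s_0=0$, define $\alpha_k\in(0,1)$ and $s_{k+1}$ by

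$$\alpha_ke^{-\alpha_k}=\epsilon_ke^{s_k},\qquad s_{k+1}=s_k+\alpha_k. \tag{3.3}$$

While $s_k<1/2$, the root exists and $\alpha_k\le e^{3/2}\epsilon_k$. By induction $s_k<0.08e^{3/2}<1/2$ for all $k$. Set $x^k=(3k+1,3k+8,s_k)^{\mathrm T}$ for even $k$, and interchange the first two components for odd $k$.

The integers $3k+1$, $3k+8$, $6k+9$ ($k\ge0$) are all distinct. We let $\phi(t)=e^{-t}$ except within $1/4$ of these integers. At each of them $\phi$ is to have the value and slope of $e^{-t}$. If $y_1,y_2,y_3$ are the values of $e^{-t}$ at $3k+1$, $3k+8$, $6k+9$, the second derivatives there are to be the positive numbers $D_1,D_2,D_3$ given by

$$10D_1=4D_2=\tfrac12\alpha_k(y_1-y_2),\qquad6D_3=\alpha_k\left[y_3+\tfrac12(y_1+y_2)\right].$$

To obtain such a $\phi$ near an integer $j$, blend the second derivative $e^{-t}$ smoothly with the prescribed constant in a narrow neighborhood of $j$. On each of $(j-\frac14,j)$ and $(j,j+\frac14)$, restore its zeroth and first moments by adding multiples of two fixed nonnegative bump functions supported in disjoint subintervals. The multiples tend to zero as the neighborhood shrinks, so positivity can be kept. Integrating twice gives $\phi$.

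By symmetry it suffices to check a step with $k$ even. The step is $\delta=(10,-4,\alpha_k)^{\mathrm T}$. The equations $f''(x^k)\delta=-\alpha_kf'(x^k)$ read

$$10D_1+6D_3=\alpha_k(y_1+y_3),\qquad-4D_2+6D_3=\alpha_k(y_2+y_3),$$

together with a trivial third equation, and they hold by construction. Moreover, $f'(x^{k+1})^{\mathrm T}\delta=\epsilon_k-\alpha_ke^{-s_{k+1}}=0$ by (3.3). Thus $x^{k+1}$ is the exact minimizer along the Newton direction. Finally, $f(x^k)>e^{-s_k}>e^{-1/2}$. ∎

In this example $Ax>0$ is solvable, yet the last component of $Ax^k$ converges. The method therefore identifies $\mathcal P^*$ incorrectly.

## 4 The limiting rate

In this section we assume that $\mathcal P$ is nonempty, that (3.1) holds, and that the vanishing terms have a common tail. Precisely, there is to be a $C^2$ function $\psi$ on a right half-line, decreasing to zero and with $\psi''>0$, such that as $t\to\infty$

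$$\frac{\psi(t)\psi''(t)}{\psi'(t)^2}\to1+\xi\in[1,\infty),\qquad\frac{\psi_i''(t)}{\psi''(t)}\to c_i\in(0,\infty)\quad(i\in\mathcal P). \tag{4.1}$$

The first limit is the von Mises condition of extreme value theory, from which we also borrow the rescaling used below [6, Ch. 1]. The tail $e^{-t}$, which covers the logistic and Poisson likelihoods, has $\xi=0$. So does the tail of the probit loss. The tail $t^{-p}$ has $\xi=1/p$.

Define

$$H(s)=\exp\left(-\int_0^s\frac{d\theta}{1+\xi\theta}\right),\qquad G(\alpha)=H\left(\frac{\alpha}{1+\xi}\right).$$

Thus $H(s)=(1+\xi s)^{-1/\xi}$, or $e^{-s}$ when $\xi=0$. Let $\beta_\xi\in(0,1)$ be the unique positive root of

$$\beta^2=G(1+\beta), \tag{4.2}$$

and let $\rho_\xi=\beta_\xi^2$.

The key fact is that near the infimum the effect of a step on $Q$ and $E$ is, to first order, independent of $A$.

**Lemma 7** *As $\Delta(x)\to0$, uniformly for $\alpha$ in bounded subsets of $[0,\infty)$,*

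$$Q(x+\alpha d)=(1-\alpha)^2Q(x)+o(\Delta),\qquad E(x+\alpha d)=G(\alpha)E(x)+o(\Delta). \tag{4.3}$$

**Proof.** The plan is to find a vector $w\in\mathcal R(A)$ close to $r$, and to deduce from (2.4) that $z=\Pi r$ is close to $w$ in every component. All estimates are uniform in $x$.

Put $\sigma=-\psi/\psi'$, so that $\sigma'\to\xi$. Integrating the second relation in (4.1) from infinity gives $\psi_i'\sim c_i\psi'$ and $\psi_i\sim c_i\psi$. Hence for $i\in\mathcal P$

$$r_i\sim\frac{\sigma(t_i)}{1+\xi},\qquad D_i\sim c_i(1+\xi)\frac{\psi(t_i)}{\sigma(t_i)^2}. \tag{4.4}$$

Since $\psi_i''$ is ultimately monotone and integrable, it tends to zero. Therefore $\sqrt\psi=o(\sigma)$.

Define $T$ by $\frac12(\min c_i)\psi(T)=\Delta$. For small $\Delta$ and $i\in\mathcal P$, the inequality $\psi_i(t_i)\le\Delta$ implies $t_i\ge T$. We may therefore write

$$t_i=T+s_i\sigma(T),\qquad s_i\ge0.$$

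On $\mathcal Z$, Taylor's theorem gives

$$Q=\left(\tfrac12+o(1)\right)\sum_{i\in\mathcal Z}\psi_i''(t_i^*)u_i^2,\qquad r_{\mathcal Z}=-u+o(\|u\|). \tag{4.5}$$

In particular, $\|u\|=O(\sqrt\Delta)=o(\sigma(T))$.

Now let

$$w=\frac{\sigma(T)}{(1+\xi)T}\,\bar t-Lu.$$

Then $w_{\mathcal Z}=-u$. Recall that $t-\bar t$ is bounded, and observe that $\sigma(T)/T\to\xi$ and $\sigma(t_i)=\sigma(T)[1+(\xi+o(1))s_i]$. It follows that for $i\in\mathcal P$ both $w_i$ and $r_i$ have the form

$$\sigma(T)\left[\frac{1+\xi s_i}{1+\xi}+o(1+s_i)\right]. \tag{4.6}$$

With $\ell(t)=2\sigma(T)+t-T$, we thus have

$$r_i-w_i=o(\ell(t_i))\quad(i\in\mathcal P),\qquad r_i-w_i=o(\sqrt\Delta)\quad(i\in\mathcal Z).$$

Take $T$ so large that $|\sigma'-\xi|\le1/4$ on $[T,\infty)$. On this interval $\sigma\le(\xi+\frac12)\ell$ and $1+2\sigma'\ge\xi+\frac12$. The logarithmic derivative of $\ell\psi/\sigma^2$, which is $1/\ell-(1+2\sigma')/\sigma$, is therefore nonpositive. By (4.4), for $i,j\in\mathcal P$,

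$$D_i\ell(t_i)=O(D_j\ell(t_j))\ \text{ if }t_i\ge t_j,\qquad D_i\ell(t_i)=O\left(\frac{\psi(T)}{\sigma(T)}\right)=o(\sqrt\Delta). \tag{4.7}$$

Since $z-w=\Pi(r-w)$, the bound (2.4) gives

$$|z_j-w_j|\le o(\sqrt\Delta)+\sum_{i\in\mathcal P}\min\{1,D_i/D_j\}\,o(\ell(t_i)).$$

For $j\in\mathcal Z$, the number $D_j$ is bounded away from zero, so (4.7) yields $z_j=-u_j+o(\sqrt\Delta)$. With (4.5) this proves the first half of (4.3).

For $j\in\mathcal P$, use $\ell(t_i)\le\ell(t_j)$ when $t_i\le t_j$, and use (4.7) otherwise. The result is $z_j-w_j=o(\ell(t_j))$, so that $z_j$ also has the form (4.6). The step therefore changes $s_j$ to

$$s_j^+=s_j^\circ+\alpha\,o(1+s_j),\qquad s_j^\circ=s_j+\alpha\frac{1+\xi s_j}{1+\xi}.$$

For small $\Delta$ we have $s_j^+\ge0$. Direct calculation gives $H(s_j^\circ)=G(\alpha)H(s_j)$. Since $H$ is uniformly continuous as a function of $\ln(1+s)$, it follows that $H(s_j^+)=G(\alpha)H(s_j)+o(1)$.

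Finally,

$$\frac{\psi(T+s\sigma(T))}{\psi(T)}=\exp\left(-\int_0^s\frac{d\theta}{1+(\xi+o(1))\theta}\right)\to H(s).$$

The convergence is uniform on $s\ge0$, because both sides are decreasing and $H$ is continuous with limit zero. Hence

$$\psi_j(t_j)=\psi(T)[c_jH(s_j)+o(1)],\qquad\psi_j(t_j+\alpha z_j)=\psi(T)[c_jH(s_j^+)+o(1)].$$

Summing over $j\in\mathcal P$ gives the second half of (4.3). ∎

The two parts of the error compete: $Q$ is best served by a unit step and $E$ by a long one. The next theorem shows that unless one part is always negligible, the line search settles on the step that reduces both by the same factor. Akaike [1] found a comparable settling for steepest descent on a quadratic.

**Theorem 8** *Let $f$ be as in §2 and have no minimum, and let (3.1) and (4.1) hold. Then for every starting point one of the following occurs.*

1. *$\Delta_{k+1}/\Delta_k\to0$.*
2. *$\Delta_{k+1}/\Delta_k\to\rho_\xi$ and $\alpha_k\to1+\beta_\xi$.*

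*If $A_{\mathcal Z}$ is void or zero, the first case always occurs. Otherwise the second occurs on a nonempty open set of starting points.*

**Proof.** By Theorem 5, $\Delta_k\to0$. Put $R=E/Q\in(0,\infty]$. By Lemma 7, for bounded $\alpha$,

$$\frac{\Delta(x+\alpha d)}{\Delta(x)}=\frac{(1-\alpha)^2+RG(\alpha)}{1+R}+o(1), \tag{4.8}$$

where the fraction on the right is read as $G(\alpha)$ when $R=\infty$.

First ignore the error term and let $R$ be finite. The fraction is strictly convex in $\alpha$. Since $-G'/G=1/(1+\xi+\xi\alpha)$, its minimizer is $1+b$, where $b>0$ is determined by

$$R=\frac{2bN}{G(1+b)},\qquad N=1+2\xi+\xi b.$$

After this step the ratio of the two parts is

$$R^+=\frac{RG(1+b)}{b^2}=\frac{2N}{b}.$$

Differentiating, we get

$$\frac{d\ln R}{d\ln b}=1+\frac{(1+\xi)b}{N}>1,\qquad\frac{d\ln R^+}{d\ln b}=-1+\frac{\xi b}{N}\in[-1,0).$$

Thus $M:\ln R\mapsto\ln R^+$ is a smooth map of the real line with $|M'|<1$. By (4.2) it has a fixed point $\ln R_*$, corresponding to $b=\beta_\xi$.

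Now restore the error term. Let $J$ be a nondegenerate compact interval centered at $\ln R_*$, let $\kappa=\max_J|M'|<1$, and suppose $\ln R_k\in J$. The left side of (4.8) is convex in $\alpha$. Hence for small $\Delta_k$ it has a minimizer, and $\alpha_k=1+b+o(1)$ uniformly on $J$. In (4.3) the two main terms are then bounded below by a fixed multiple of $\Delta_k$. It follows that $\ln R_{k+1}=M(\ln R_k)+o(1)$, and so

$$|\ln R_{k+1}-\ln R_*|\le\kappa\,|\ln R_k-\ln R_*|+o(1).$$

Consequently there is a $\delta_J>0$ with the following property. If $\ln R_k\in J$ and $\Delta_k<\delta_J$ for one $k$, then the same holds for all later $k$, and $R_k\to R_*$. In that event $\alpha_k\to1+\beta_\xi$, and (4.8) gives the second case.

If this happens for no $J$, then the only possible limit points of $R_k$ are $0$ and $\infty$. Along a subsequence with $R_k\to0$, apply (2.3) and (4.8) with $\alpha=1$ to get $\Delta_{k+1}/\Delta_k\to0$. Along a subsequence with $R_k\to\infty$, the same relations give $\limsup\Delta_{k+1}/\Delta_k\le G(\alpha)$ for every $\alpha$, and $G(\alpha)\to0$ as $\alpha\to\infty$. This is the first case.

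If $A_{\mathcal Z}$ is void or zero, then $Q\equiv0$ and every $R_k$ is infinite. Otherwise there are points $x$ at which $Q$ is positive and arbitrarily small. Along the line $x+\theta x^*$, the value of $Q$ is constant while $E$ takes every positive value. Hence the open set on which $\Delta<\delta_J$ and $\ln R$ is interior to $J$ is nonempty. ∎

Since $G$ increases with $\xi$, so does $\rho_\xi$. Thus no tail satisfying (4.1) has a smaller constant than the exponential. For $\sqrt{1+t^2}-t$ we have $\xi=1$, the limiting step in the second case is $\sqrt3$, and $\rho_1=4-2\sqrt3\approx0.536$.

## 5 A bound for the exponential

Theorem 8 does not say how soon the limiting rate sets in. We now bound the delay for Stewart's function. In this section $\phi_i(t)=e^{-t}$, the inequality (1.1) has a nontrivial solution, and

$$F=\max\{1,\ln f(x^0)\},\qquad B=m\chi F.$$

The symbol $O(\cdot)$ now conceals only a factor bounded by a fixed polynomial in $m$, $\chi$, and $F$. "Large" means larger than such a polynomial.

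Here $D_i=e^{-t_i}$ for all $i$. For $i\in\mathcal P$ we have $\psi_i(t_i)=D_i$ and $r_i=1$. For $i\in\mathcal Z$,

$$\psi_i(t_i)=e^{-t_i^*}(e^{-u_i}-1+u_i),\qquad r_i=1-e^{u_i}. \tag{5.1}$$

Computing the Newton direction from (1.2) instead of (2.1) gives $z=\Pi\mathbf 1$, where $\mathbf 1$ is the vector of ones. Hence $\|z\|\le\chi\sqrt m$.

**Lemma 9** *If $f(x)\le f(x^0)$, then $|t_i|\le B$ and $|t_i^*|\le B$ for $i\in\mathcal Z$, and $\Delta=O(\lambda^2)$.*

**Proof.** We begin with a standard argument [7]. A nonzero vector of $\mathcal R(A)$ with minimal support is called elementary. Every vector of $\mathcal R(A)$ is a sum of elementary vectors whose nonzero components agree with it in sign [13]. An elementary vector $p$ is determined by its zeros and any one nonzero component $p_l$, so Lemma 2 gives $\|p\|\le\chi|p_l|$.

Decompose $t$ in this way, and let $i\in\mathcal Z$. A term $p$ with $p_i>0$ must have a negative component, since $i\notin\mathcal P^*$. Summing over the terms and using $t_l\ge-F$, we get

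$$t_i\le\chi\sum_l\max\{-t_l,0\}\le B.$$

Thus $|t_i|\le B$, and a passage to the limit gives $|t_i^*|\le B$.

Next decompose $Ax^*$. For each $j\in\mathcal P$, choose a term that is positive at $j$ and scale it so that $p_j=1$. The sum $v$ of these vectors has $v_{\mathcal Z}=0$ and $1\le v_i\le m\chi$ on $\mathcal P$. Put

$$w=(1+\|Lu\|)v-Lu.$$

Then $w_{\mathcal Z}=-u$, $w_i\ge1$ on $\mathcal P$, and $U\equiv1+\max_i|w_i|=O(1)$. We claim that for every $i$

$$y_iw_i\ge\psi_i(t_i)\qquad\text{and}\qquad y_iw_i\ge D_iw_i^2/U.$$

On $\mathcal P$ both inequalities are immediate. On $\mathcal Z$ the first is convexity, and the second follows from $u_i(e^{u_i}-1)\ge u_i^2/(1+|u_i|)$. By (2.2), $\lambda^2\ge y^{\mathrm T}w/U\ge\Delta/U$. ∎

The lemma gives a crude linear rate everywhere. Near the infimum we combine it with a sharper form of Lemma 7, whose errors are summable.

**Theorem 10** *Let $\phi_i(t)=e^{-t}$, and let (1.1) have a nontrivial solution. There is a $k_0$, bounded by a fixed polynomial in $m$, $\chi$, and $F$, such that*

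$$f(x^k)-\inf f\le\rho_0^{\,k-k_0}\qquad\text{for all }k\ge0.$$

*If $A_{\mathcal Z}$ has a nonzero row, there are starting points for which no bound $C\rho^k$ with $\rho<\rho_0$ holds.*

**Proof.** The last statement follows from Theorem 8. For the first, put $T=-\ln\Delta$ and $\bar\alpha=1/(2\chi\sqrt m)$. On $[0,\bar\alpha]$,

$$g''(\alpha)=\sum_iD_iz_i^2e^{-\alpha z_i}\le2\lambda^2.$$

Hence every iteration reduces $\Delta$ by at least $\bar\alpha\lambda^2/2$. By Lemma 9, every iteration increases $T$ by at least the reciprocal of a polynomial. Since $T_0\ge-F$, any polynomial level is passed in $O(1)$ iterations.

Now let $T$ be large, so that in particular $e^{3B}\sqrt\Delta\le T^{-2}$. For $i\in\mathcal P$ put $s_i=t_i-T\ge0$, so that $D_i=\Delta e^{-s_i}$. By Lemmas 2 and 9,

$$1-\bar t_i/T=O((1+s_i)/T)\qquad(i\in\mathcal P). \tag{5.2}$$

By (5.1), $\|u\|^2=O(e^B\Delta)$. Therefore the vector $w=\bar t/T-Lu$ satisfies

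$$r_i-w_i=O((1+s_i)/T)\quad(i\in\mathcal P),\qquad r_i-w_i=O(e^B\Delta)\quad(i\in\mathcal Z).$$

The same two estimates hold for $q=r-z=(I-\Pi)(r-w)$. This follows from (2.4), because $(1+s)e^{-s}$ decreases on $s\ge0$ and $D_j\ge e^{-B}$ on $\mathcal Z$.

Consider the step $\alpha=1+\beta_0$. It changes $u$ to $-\beta_0u+O(e^B\Delta)$. Expanding (5.1), we get

$$Q(x+\alpha d)=\rho_0Q+O\left(e^B(e^B\Delta)^{3/2}\right)=\rho_0Q+O(\Delta/T^2).$$

Since $e^{-\alpha}=\rho_0$, we also have

$$E(x+\alpha d)=\rho_0\sum_{i\in\mathcal P}D_ie^{\alpha q_i}.$$

The terms linear in $q$ nearly cancel. Indeed, (2.2) gives $\bar t^{\mathrm T}Dq=0$, and $\bar t_{\mathcal Z}=0$. Hence by (5.2)

$$\sum_{i\in\mathcal P}D_iq_i=\sum_{i\in\mathcal P}D_iq_i(1-\bar t_i/T)=O(\Delta/T^2).$$

For large $T$ we have $|\alpha q_i|\le(1+s_i)/2$. The inequality $|e^\theta-1-\theta|\le\theta^2e^{|\theta|}$ then bounds the higher order terms by

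$$O(\Delta/T^2)\sum_{i\in\mathcal P}(1+s_i)^2e^{-s_i/2}=O(\Delta/T^2).$$

Thus $E(x+\alpha d)=\rho_0E+O(\Delta/T^2)$.

By (2.3), there is therefore a $C=O(1)$, with $C\ge1$, such that

$$T_{k+1}\ge T_k+\ln(1/\rho_0)-C/T_k^2\qquad\text{whenever }T_k\ge4C.$$

The level $4C$ is reached at some $k_1=O(1)$. From then on $T_k$ grows by at least $1$ per step, so the terms $C/T_k^2$ sum to less than $1$. Hence $T_k\ge(k-k_1)\ln(1/\rho_0)$ for $k\ge k_1$. Since $\Delta_k\le e^F$ for all $k$, the theorem holds with $k_0=k_1+F$. ∎

In terms of the original inequality, Theorem 10 and Lemma 9 say that

$$a_i^{\mathrm T}x^k\ge(1+\beta_0)(k-k_0)\quad(i\in\mathcal P^*),\qquad|a_i^{\mathrm T}x^k|\le B\quad(i\notin\mathcal P^*).$$

After a number of iterations polynomial in $m$, $\chi$, and $F$, the set $\mathcal P^*$ is therefore exactly $\{i:a_i^{\mathrm T}x^k>k\}$.

## 6 Conclusions

Besides asking about other functions, Stewart raised the question of row scaling. For the exponential, scaling the rows can change the delay $k_0$ and may change which case of Theorem 8 occurs, but it cannot change the constant $\rho_0$. Replacing the exponential preserves convergence under (3.1). Under (4.1) as well, it affects the constant only through $\xi$.

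Three matters remain open. Theorem 5 allows unrelated tails in different rows, but we have no rate in that generality. When $A_{\mathcal Z}\neq0$ we have shown that the linear case occurs on an open set, but not that it occurs for almost every starting point. Finally, our bound on $k_0$ is polynomial in $\chi$ rather than in $\ln\chi$, so Theorem 10 does not make the method a polynomial algorithm for linear programming.
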